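# A Short Proof of Strong Convergence of the Xu–Lan Multistep Implicit Iteration for Contractions and Asymptotically Demicontractive Operators with a Common Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Lan introduced a multistep implicit iteration for finitely many contractions and asymptotically demicontractive operators on a real Hilbert space. They proved strong convergence under conditions on the operators and parameters, assuming that a common fixed point exists and that the iteration is well defined. We give a short, self-contained proof of their theorem. It uses one Hilbert space identity, the triangle inequality, and the observation that a large error cannot attain its maximum at a new stage of the iteration. Their hypotheses of uniform Lipschitz continuity, uniform asymptotic regularity and demiclosedness are not needed for convergence, and the implicit weights may be arbitrary in $[0,1]$. The proof also gives an explicit error bound.

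**Keywords:** strong convergence; common solution; asymptotically demicontractive operator; multistep implicit iteration; error bound

**MSC:** 47H10; 47H09; 47J25; 41A25

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $p$ is a positive integer, and the index $i$ runs over $\{1,\dots,p\}$ unless stated otherwise. Given operators $S_i,T_i:\mathcal H\to\mathcal H$, the common solution problem asks for $x\in\mathcal H$ such that

$$
x=S_ix\quad\text{and}\quad x=T_ix\qquad\text{for all } i. \tag{1}
$$

We write $\Xi$ for its solution set.

**Example 1.** Let $T_i=P_{Q_i}(I-rF_i)$, where $r>0$, $F_i:\mathcal H\to\mathcal H$, and $P_{Q_i}$ is the metric projection onto a nonempty closed convex set $Q_i$. Then (1) couples the equations $x=S_ix$ with $p$ variational inequalities. We return to this case in Section 4.

Several explicit methods are available for problems of this kind. Gu and He [1] treated finitely many nonexpansive operators by a multistep process with errors. Yolacan and Kiziltunc [2] added a second family of asymptotically nonexpansive type, and Wang et al. [3] considered asymptotically demicontractive operators. Implicit rules of viscosity type were compared by Aibinu and Kim [4].

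Xu and Lan [5] combined the multistep and implicit constructions for contractions $S_i$ and asymptotically demicontractive operators $T_i$. Their method is Algorithm 1 below. Their main theorem [5, Theorem 2] assumes in addition that $\Xi\neq\emptyset$, that each $T_i$ is uniformly Lipschitzian and uniformly asymptotically regular, and that each $I-T_i$ is demiclosed at $0$. It states that, under conditions on the parameters, the iterates converge strongly to $P_\Xi0$.

The proof in [5] is the only one we know. It uses five auxiliary estimates, the lemmas of H.-K. Xu [6] and Maingé [7], weak cluster points, and two cases according to whether the error is eventually monotone. However, a contraction has at most one fixed point, so $\Xi$ is a single point. This suggests the following question.

**Question 1.** *Can the convergence theorem of [5] be obtained directly from the contractivity of the operators $S_i$?*

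We answer it affirmatively. The boundedness estimate [5, Lemma 5] retains a decrease only of the same order as the perturbation in the scheme. The parameter conditions actually provide a decrease that dominates the perturbation, and this gives convergence. Taking the maximum of the errors over all stages then handles the implicit terms and the multistep structure together.

The individual tools are classical. Averaging a demicontractive operator with the identity goes back to Măruşter [8] and Hicks and Kubicek [9]; see Berinde [10] for the history. The version we need also occurs in [5, (16)], and we prove it in full. Direct estimates for implicit iterations of a contractive-type operator appear, for example, in Yildirim and Abbas [11]. Agarwal et al. [12] used uniqueness of the solution to shorten convergence proofs for variational inequalities. Subtracting $\varepsilon$ from the error is the usual device for recursions such as the one in [6]; see [13] for a recent instance. Our maximum argument is modelled on the discrete maximum principle. The contribution of this paper is the resulting proof, with its weaker hypotheses and its error bound.

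Section 2 contains the definitions and one lemma. Section 3 proves the convergence theorem, Section 4 gives an example and an application to variational inequalities, and Section 5 concludes.

## 2. Preliminary

Expanding the inner products shows that, for $a,b\in\mathcal H$ and $\delta\in[0,1]$,

$$
\|\delta a+(1-\delta)b\|^2=\delta\|a\|^2+(1-\delta)\|b\|^2-\delta(1-\delta)\|a-b\|^2. \tag{2}
$$

**Definition 1.** An operator $U:\mathcal H\to\mathcal H$ is called

(a) a *$c$-contraction*, where $c\in[0,1)$, if $\|Ux-Uy\|\le c\|x-y\|$ for all $x,y\in\mathcal H$;

(b) *$(k_n,\kappa)$-asymptotically demicontractive* [14], where $0\le k_n\to1$ and $\kappa\in[0,1)$, if $Fix(U)\ne\emptyset$ and

$$
\|U^ny-q\|^2\le k_n^2\|y-q\|^2+\kappa\|y-U^ny\|^2 \tag{3}
$$

for all $y\in\mathcal H$, $q\in Fix(U)$ and $n\ge1$.

**Lemma 1.** *Let $T$ be $(k_n,\kappa)$-asymptotically demicontractive, $q\in Fix(T)$ and $\delta\in[\kappa,1]$. Then, for all $y\in\mathcal H$ and $n\ge1$,*

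$$
\|\delta y+(1-\delta)T^ny-q\|\le\max\{1,k_n\}\,\|y-q\|.
$$

**Proof.** Apply (2) with $a=y-q$ and $b=T^ny-q$, and then use (3). The square of the left side is at most

$$
[\delta+(1-\delta)k_n^2]\,\|y-q\|^2-(1-\delta)(\delta-\kappa)\|y-T^ny\|^2\le\max\{1,k_n^2\}\,\|y-q\|^2 .\qquad\square
$$

## 3. Main Results

The following is Algorithm 3 of [5], with the abbreviations $\lambda_n^{(i)}$ and $w_n^{(i)}$ added.

---

**Algorithm 1** (Xu–Lan multistep implicit iteration)

Let $\alpha_n^{(i)},\beta_n^{(i)},\gamma_n^{(i)},\delta_n^{(i)},\eta_n^{(i)}\in[0,1]$ satisfy $\lambda_n^{(i)}:=1-\alpha_n^{(i)}-\beta_n^{(i)}-\gamma_n^{(i)}>0$, and let $x_1\in\mathcal H$. For $n\ge1$, put $x_n^{(0)}=x_n$, solve successively for $i=1,\dots,p$

$$
\begin{cases}
y_n^{(i)}=\eta_n^{(i)}x_n^{(i-1)}+(1-\eta_n^{(i)})x_n^{(i)},\\[2pt]
w_n^{(i)}=\delta_n^{(i)}y_n^{(i)}+(1-\delta_n^{(i)})T_i^ny_n^{(i)},\\[2pt]
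x_n^{(i)}=\lambda_n^{(i)}S_ix_n^{(i-1)}+\beta_n^{(i)}x_n^{(i-1)}+\gamma_n^{(i)}w_n^{(i)},
\end{cases}
$$

and put $x_{n+1}=x_n^{(p)}$.

---

As in [5], we assume that the iteration is well defined. Our results apply to every sequence satisfying these equations, whether or not it is unique. The inequality $\lambda_n^{(i)}>0$ is tacit in [5]; see Remark 1.

When $S_i$ is a $c_i$-contraction, we write

$$
\mu_n^{(i)}:=(1-c_i)\lambda_n^{(i)}\in(0,1].
$$

**Theorem 1.** *For each $i$, let $S_i$ be a $c_i$-contraction and let $T_i$ be $(k_n^{(i)},\kappa_i)$-asymptotically demicontractive. Suppose that $\Xi\neq\emptyset$, that $\{x_n\}$ is generated by Algorithm 1, and that*

- **(C1)** *$\gamma_n^{(i)}\le\mu_n^{(i)}$ for all $n$ and $i$;*
- **(C2)** *$\alpha_n^{(i)}/\mu_n^{(i)}\to0$ for each $i$, and $\sum_n\mu_n^{(p)}=\infty$;*
- **(C3)** *$\delta_n^{(i)}\ge\kappa_i$ for all $n$ and $i$.*

*Then $\Xi$ consists of one point $q$, and $x_n\to q=P_\Xi0$ strongly. Moreover, if $\varepsilon\ge0$ and $N\ge1$ satisfy*

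$$
k_n^{(i)}\le\tfrac32\quad\text{and}\quad 2\alpha_n^{(i)}\|q\|\le\varepsilon\mu_n^{(i)}\qquad\text{for all } n\ge N\text{ and all } i, \tag{4}
$$

*then*

$$
\|x_{n+1}-q\|\le\varepsilon+\|x_N-q\|\prod_{j=N}^{n}\Big(1-\tfrac12\mu_j^{(p)}\Big)\qquad\text{for all } n\ge N. \tag{5}
$$

**Proof.** Since $S_1$ has at most one fixed point, $\Xi=\{q\}$ and $P_\Xi0=q$. Let $\varepsilon$ and $N$ satisfy (4), fix $n\ge N$, and put

$$
m_n=\max_{0\le i\le p}\|x_n^{(i)}-q\|.
$$

Each $y_n^{(i)}$ is a convex combination of $x_n^{(i-1)}$ and $x_n^{(i)}$, so $\|y_n^{(i)}-q\|\le m_n$. By Lemma 1, (C3) and (4),

$$
\|w_n^{(i)}-q\|\le\tfrac32m_n. \tag{6}
$$

Omitting the indices $n$ and $(i)$ on the parameters, we have

$$
x_n^{(i)}-q=\lambda(S_ix_n^{(i-1)}-S_iq)+\beta(x_n^{(i-1)}-q)+\gamma(w_n^{(i)}-q)-\alpha q. \tag{7}
$$

By (C1), $c_i\lambda+\beta+\frac32\gamma=1-\alpha-\mu+\frac12\gamma\le1-\frac12\mu$. Taking norms in (7) and using (6) and (4), we get $\|x_n^{(i)}-q\|\le(1-\frac12\mu)m_n+\frac12\mu\varepsilon$, that is,

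$$
\|x_n^{(i)}-q\|-\varepsilon\le\Big(1-\tfrac12\mu_n^{(i)}\Big)(m_n-\varepsilon),\qquad i=1,\dots,p. \tag{8}
$$

Let $d_n=\max\{\|x_n-q\|-\varepsilon,\,0\}$. If $m_n\le\varepsilon$, then $d_{n+1}=0$. If $m_n>\varepsilon$, then (8) gives $\|x_n^{(i)}-q\|<m_n$ for every $i\ge1$. The maximum is therefore attained at $i=0$, so $m_n-\varepsilon=d_n$, and we use (8) with $i=p$. In either case,

$$
d_{n+1}\le\Big(1-\tfrac12\mu_n^{(p)}\Big)d_n .
$$

Iterating this inequality from $N$ proves (5).

Finally, let $\varepsilon>0$ be arbitrary. Since $k_n^{(i)}\to1$ and $\alpha_n^{(i)}/\mu_n^{(i)}\to0$, some $N$ satisfies (4). The product in (5) is at most $\exp\big(-\frac12\sum_{j=N}^n\mu_j^{(p)}\big)$, which tends to $0$ by (C2). Hence $\limsup_n\|x_n-q\|\le\varepsilon$, and so $x_n\to q$. $\square$

We now check that Theorem 1 contains the main theorem of [5]. The parameter conditions there are, for all $n$ and $i$:

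- (i) $\alpha_n^{(i)},\beta_n^{(i)},\gamma_n^{(i)},\delta_n^{(i)},\eta_n^{(i)}\in[0,1]$;
- (ii) $(\alpha_n^{(i)}+\gamma_n^{(i)})/\lambda_n^{(i)}\le1-c_i$;
- (iii) $\alpha_n^{(i)}/\gamma_n^{(i)}\to0$, $\ \eta_n^{(i)}\to1$ and $\sum_n\alpha_n^{(i)}=\infty$;
- (iv) $\max\{\kappa_i,\,1-\frac1{M_i-1}\}+\epsilon_i\le\delta_n^{(i)}\le1-\epsilon_i$, where $M_i=\sup_n(k_n^{(i)})^2$ and $\epsilon_i>0$.

**Corollary 1** ([5, Theorem 2], with fewer hypotheses). *For each $i$, let $S_i$ be a $c_i$-contraction and let $T_i$ be $(k_n^{(i)},\kappa_i)$-asymptotically demicontractive. If $\Xi\ne\emptyset$ and $\{x_n\}$ is generated by Algorithm 1 under (i)–(iv), then $x_n\to P_\Xi0$ strongly. The condition $\eta_n^{(i)}\to1$ may be omitted.*

**Proof.** Condition (ii) says that $\alpha_n^{(i)}+\gamma_n^{(i)}\le\mu_n^{(i)}$, which gives (C1). Together with (iii), it gives $\alpha_n^{(i)}/\mu_n^{(i)}\le\alpha_n^{(i)}/\gamma_n^{(i)}\to0$ and $\sum_n\mu_n^{(p)}\ge\sum_n\alpha_n^{(p)}=\infty$, which is (C2). Condition (iv) gives (C3). $\square$

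The case $p=1$ gives the one-step result [5, Theorem 1], and the choice $\eta_n^{(i)}\equiv1$ gives the explicit schemes of [5, Corollaries 1 and 2]. Algorithm 4 of [5] is described as explicit, although its printed formula corresponds to $\eta_n^{(i)}\equiv0$. Both readings are covered.

**Remark 1.** The inequality $\lambda_n^{(i)}>0$ is not an additional restriction on the theorem of [5]. Condition (ii) requires $\lambda_n^{(i)}\neq0$, and the proof there needs $\lambda_n^{(i)}\ge0$ in order to apply [5, Lemma 4]. Without it the statement is false. Take $\mathcal H=\mathbb R$, $p=1$, $S=0$, $T=I$, $k_n^2=1+1/n$, $c=\kappa=0$, $\alpha_n=1/n$, $\beta_n=\gamma_n=\eta_n=1$ and $\delta_n=1/2$. Then (i)–(iv) hold with $\lambda_n<0$, but $x_{n+1}=2x_n$.

**Remark 2.** Lipschitz continuity is still useful for solving the implicit equations. Suppose that every power $T_i^n$ is $L_i$-Lipschitzian. Then $x_n^{(i)}$ is a fixed point of a map with Lipschitz constant at most $\gamma_n^{(i)}(1-\eta_n^{(i)})\max\{1,L_i\}$. By Banach's contraction principle, it exists and is unique whenever this number is less than $1$.

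The bound (5) also gives rates of convergence.

**Corollary 2.** *Under the hypotheses of Theorem 1, suppose that $\mu_n^{(i)}\ge\mu_*>0$ for all $n$ and $i$.*

*(a) If $q=0$, or if all $\alpha_n^{(i)}$ vanish, then $\|x_n-q\|=O\big((1-\mu_*/2)^n\big)$.*

*(b) If $\alpha_n^{(i)}\le An^{-s}$ for all $n$ and $i$, where $A,s>0$, then $\|x_n-q\|=O(n^{-s})$.*

**Proof.** For (a), use (5) with $\varepsilon=0$ and a fixed large $N$. For (b), take $n$ large, $N=\lceil n/2\rceil$ and $\varepsilon=2A\|q\|N^{-s}/\mu_*$. Then (4) holds, and (5) gives

$$
\|x_{n+1}-q\|\le\frac{2^{s+1}A\|q\|}{\mu_*}\,n^{-s}+\Big(1-\frac{\mu_*}2\Big)^{n/2}\sup_j\|x_j-q\|.
$$

The supremum is finite because $\{x_n\}$ converges. $\square$

## 4. Applications

We first revisit a numerical example of [5].

**Example 2.** As in [5, Example 6], let $\mathcal H=\mathbb R$, $p=1$, $Sx=x/2$ and

$$
Tx=\begin{cases}\frac34x,&0\le x\le\frac12,\\[2pt] \frac32\big(\frac34-x\big),&\frac12\le x\le\frac34,\\[2pt] 0,&\text{otherwise}.\end{cases}
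$$

The experiment there uses

$$
\alpha_n=\frac1{9n+1},\quad\beta_n=\frac14,\quad\gamma_n=\frac n{9n+9},\quad\delta_n=0.99-\frac1{4n+1},\quad\eta_n=\frac1n .
$$

Since $\eta_n\to0$, condition (iii) fails, but Theorem 1 applies. Indeed, $|Tx|\le\frac34|x|$, so $T$ is $(1,0)$-asymptotically demicontractive and $\Xi=\{0\}$. Also $\lambda_n>\frac34-\frac1{10}-\frac19>\frac12$, so $\mu_n>\frac14>\gamma_n$, and (C1)–(C3) hold. Each $T^n=(3/4)^{n-1}T$ is $\frac32$-Lipschitzian, so the iteration is well defined by Remark 2. Taking $\varepsilon=0$ and $N=1$ in (5) gives

$$
|x_{n+1}|\le(7/8)^n|x_1|\qquad\text{for all } n\ge1.
$$

Next, let $Q_i\subset\mathcal H$ be nonempty, closed and convex. Let $F_i:\mathcal H\to\mathcal H$ be $\nu_i$-inverse strongly monotone, meaning that $\nu_i>0$ and $\langle F_ix-F_iy,x-y\rangle\ge\nu_i\|F_ix-F_iy\|^2$ for all $x,y$. We seek $q$ such that, for all $i$,

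$$
q=S_iq,\qquad q\in Q_i,\qquad\langle F_iq,y-q\rangle\ge0\quad\text{for all } y\in Q_i. \tag{9}
$$

---

**Algorithm 2** (Multistep iteration for (9))

Fix $r$ with $0<r\le2\min_i\nu_i$. Proceed as in Algorithm 1, but replace its first two equations by

$$
y_n^{(i)}\in\operatorname{conv}\{x_n^{(0)},\dots,x_n^{(i)}\},\qquad
w_n^{(i)}=\delta_n^{(i)}y_n^{(i)}+(1-\delta_n^{(i)})P_{Q_i}\big(y_n^{(i)}-rF_iy_n^{(i)}\big).
$$

---

Algorithm 5 of [5] is the choice $y_n^{(i)}=\eta_n^{(i)}y_n^{(i-1)}+(1-\eta_n^{(i)})x_n^{(i)}$. The starting value $y_n^{(0)}$ is not specified there, and we read it as $x_n$.

**Theorem 2.** *Let each $S_i$ be a $c_i$-contraction, let $Q_i$ and $F_i$ be as above, and suppose that (9) has a solution $q$. If $\{x_n\}$ is generated by Algorithm 2 and (C1) and (C2) hold, then $x_n\to q$ strongly.*

**Proof.** We use the standard nonexpansiveness computation (cf. [15]). For $y\in\mathcal H$,

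$$
\|(y-rF_iy)-(q-rF_iq)\|^2\le\|y-q\|^2-r(2\nu_i-r)\|F_iy-F_iq\|^2\le\|y-q\|^2 .
$$

The projection $P_{Q_i}$ is nonexpansive, and (9) gives $q=P_{Q_i}(q-rF_iq)$. Hence, with $m_n$ as before,

$$
\|w_n^{(i)}-q\|\le\|y_n^{(i)}-q\|\le m_n .
$$

Thus (6) holds for all $n$. The operators $T_i$ and the constants $k_n^{(i)}$ were used in the proof of Theorem 1 only to obtain (6), so the rest of that proof applies unchanged. $\square$

## 5. Conclusions

We have answered Question 1 by deriving the main theorem of [5] from the single estimate (8). Under (C1)–(C3), and assuming that a common solution exists and the iteration is well defined, the contractions alone determine the limit and force convergence. The operators $T_i$ matter only through the growth bound (6), which explains why no demiclosedness or asymptotic regularity is required.

The argument depends on the equations $S_iq=q$ that are part of problem (1). It does not cover the usual viscosity setting, in which the contraction only selects a point from a larger fixed point set and need not fix that point.
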